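# The Sandwich Matrix as an Exact Cramér–Rao Bound for Generalized Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhadumia and Kumar showed that the sufficient statistic of a generalized exponential family attains a Cramér–Rao type bound, and that its covariance equals the sandwich matrix of minimum Bregman divergence estimation. Their inequality controls other unbiased estimators only under an escort distribution. We prove that the sandwich matrix is the exact lower bound for the ordinary covariance in four classes of families. These include the non-polynomial power-law families, the Kaniadakis families with bounded densities, and, outside a countable set of total masses, all non-polynomial analytic deformations with a bounded statistic and densities bounded away from zero and infinity. We obtain an identity that holds for every escort at once and requires no regularity of the competing estimator. The main step extends the Lehmann–Scheffé completeness theorem to these families. For power-law families with common support our condition is necessary and sufficient, and counterexamples show that the bound cannot hold for all deformations.

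## 1 Introduction

Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space. Suppose the whole sample $\mathrm X$ has density $p_\theta$ with respect to $\mu$, where $\theta$ ranges over an open set $\Theta\subseteq\mathbb R^k$. Write $u_\theta=\partial_\theta\log p_\theta$ for the score and $V_\theta$ for covariance under $p_\theta$. In a full-rank exponential family, the sufficient statistic attains the Cramér–Rao lower bound (CRLB), so no unbiased estimator of its mean has a smaller covariance. We study this conclusion when the exponential is replaced by another function.

Let $\varphi\in C^2(0,\infty)$ satisfy $\varphi''>0$. Let $D$ be the range of $\varphi'$, and let $\psi=(\varphi')^{-1}:D\to(0,\infty)$.

**Definition 1 ($\mathbb B^{(\varphi)}$-family [4]).** The densities $p_\theta$ form a $\mathbb B^{(\varphi)}$-family if
$$
p_\theta(\mathrm x)=\psi\big(C(\mathrm x)+Z(\theta)+\lambda(\theta)^\top T(\mathrm x)\big),\qquad \mathrm x\in\mathcal X,
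$$
where $T:\mathcal X\to\mathbb R^k$ and the functions $Z,\lambda$ are $C^1$. We always assume that the Jacobian $R$ of $\lambda$ is invertible. We call the family *standard* if $C$ is constant.

Standard families are those of [4, Th. 8], and $T$ is sufficient for them. The set $\Lambda=\lambda(\Theta)$ is open. After $C$ is absorbed into $Z$, normalization determines $Z$ as a $C^1$ function of $\lambda$. We therefore write
$$
p_\lambda=\psi\big(Z(\lambda)+\lambda^\top T\big),\qquad \lambda\in\Lambda. \tag{1}
$$

The choice $\varphi_\alpha'(t)=(t^\alpha-1)/\alpha$, $\alpha\ne0$, corresponds to the density power divergence [2]. It gives $\psi(u)=(1+\alpha u)^{1/\alpha}$ and the power-law, or $\mathbb B^{(\alpha)}$, families. For example, the Student family
$$
p_{m,\sigma^2}(\mathrm x)\propto \sigma^{-n}\Big[1+\frac1{\nu\sigma^2}\sum_{i=1}^n(x_i-m)^2\Big]^{-(\nu+n)/2} \tag{2}
$$
is standard, with $\alpha=-2/(\nu+n)$ and $T=(\frac1n\sum x_i,\frac1n\sum x_i^2)^\top$.

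Let $r(\theta)=\mathbb E_\theta[T]$, with Jacobian $J$. Define
$$
G=\mathbb E_\theta\big[\partial_\theta\varphi'(p_\theta)\,u_\theta^\top\big],\qquad
K=V_\theta\big[\partial_\theta\varphi'(p_\theta)\big],\qquad
\Sigma_\varphi(\theta)=JG^{-1}KG^{-1}J^\top .
$$
We call $\Sigma_\varphi$ the *sandwich matrix*. Under regularity conditions, Dhadumia and Kumar [4, Th. 4] proved that an unbiased estimator $\hat r$ satisfies the $\varphi$-CRLB
$$
V_{\varphi,\theta}[\hat r]\succeq\frac{JG^{-1}J^\top}{\int[\varphi''(p_\theta)]^{-1}d\mu}. \tag{3}
$$
Here $V_{\varphi,\theta}$ is covariance under the escort density, which is proportional to $1/\varphi''(p_\theta)$. They also proved that $T$ attains (3) and that $V_\theta[T]=\Sigma_\varphi(\theta)$ [4, Ths. 7 and 8].

The data are drawn from $p_\theta$, and (3) does not compare estimators under that law. The comparison that does so is the *sandwich bound*
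$$
V_\theta[\hat r]\succeq\Sigma_\varphi(\theta)\quad\text{for all }\theta\text{ and all unbiased estimators }\hat r\text{ of }r. \tag{4}
$$
The introduction of [4] proposes $\Sigma_\varphi$ as a lower bound, but the inequality established there is (3). *For which families is (4) true?*

We prove (4), with equality only for $\hat r=T$, for the following standard families.

1. Families with real-analytic, non-polynomial $\psi$, bounded $T$, and a density bounded away from zero and infinity, provided $\mu(\mathcal X)$ avoids an explicit countable set.
2. All $\mathbb B^{(\alpha)}$-families for which $1/\alpha$ is not a positive integer.
3. All families of bounded densities generated by a three-parameter class of functions $\psi$ that contains the Kaniadakis exponentials [8].
4. Families of bounded densities with moving support and with $\Lambda$ closed under dilation, if $\varphi''$ is nondecreasing, or $\varphi=\varphi_\alpha$ with $\alpha>0$, or $\mu$ is counting measure.

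In the first three cases $\Theta$ may be arbitrarily small. We also show that (4) can fail for polynomial $\psi$, at an exceptional total mass, for unbounded $T$ when $\psi(u)=e^u+e^{2u}$, and for non-constant $C$.

Escort bounds go back to Naudts [12]. Dhadumia [5] recently extended (3) to $(h,\tau)$-divergences, again for an escort covariance. Harsha and Subramanyam [7] bound the ordinary variance under a hypothesis on the unbiased estimators of zero, and their Remark 2 suggests making completeness part of the definition of a deformed exponential family. Gayen and Kumar [6] and Singh, Sahoo and Hazra [15] obtain optimality and generalized completeness for $\mathbb B^{(\alpha)}$-families. Their expectations are taken under an auxiliary law that is an ordinary exponential family.

We prove completeness of $T$ under $p_\theta$ itself, extending the theorem of Lehmann and Scheffé [9]. The difficulty is that $Z(\lambda)$ does not factor out of (1). The transform $\int f\,\psi(z+\lambda^\top T)\,d\mu$ has $k+1$ variables, and it is known to vanish only on the hypersurface $z=Z(\lambda)$.

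Section 2 treats bounded statistics. Section 3 treats unbounded statistics and moving supports. Section 4 proves the sandwich bound and gives the counterexamples, and Section 5 concludes. Some details are placed in the Appendix.

## 2 Completeness for Bounded Statistics

Call a real function $f=f(T)$ *null* if it is integrable with mean zero under every $p_\lambda$. The statistic $T$ is *complete* if every null function vanishes almost surely under every $p_\lambda$. We repeatedly use the following consequence of the Weierstrass approximation theorem.

**(M)** A finite signed measure with compact support in $\mathbb R^d$ is zero if all its moments vanish.

For real-analytic $\varphi$, define the set of *exceptional masses*
$$
E_\varphi=\{1/\psi(z):\ z\in D,\ \psi^{(j)}(z)=0\text{ for some }j\ge1\}.
$$
This set is countable unless $\psi$ is a polynomial.

**Theorem 1.** *Let $\varphi$ be real-analytic. Suppose that $T$ in (1) is bounded and that some $p_{\lambda_0}$ lies between two positive constants. If $\mu(\mathcal X)\notin E_\varphi$, then $T$ is complete.*

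*Proof.* Let $f$ be null. The lower bound on $p_{\lambda_0}$ gives $\mu(\mathcal X)<\infty$ and $f\in L^1(\mu)$. Fix $\lambda$ close to $\lambda_0$. Then $U=Z(\lambda)+\lambda^\top T$ takes its values in a compact interval $[u_1,u_2]\subset D$.

We join $p_\lambda$ to the uniform density. For $h\in L^1(\mu)$, the function
$$
A_h(z,s)=\int h\,\psi(z+sU)\,d\mu
$$
is analytic on the open set where $z+su_1$ and $z+su_2$ belong to $D$. For $0\le s\le1$,
$$
u_1\le(1-s)u_1+sU\le U\le(1-s)u_2+sU\le u_2 .
$$
Hence $A_1(z,s)=1$ has a solution $z(s)\in[(1-s)u_1,(1-s)u_2]$. Since $\partial_zA_1>0$, the solution is unique, and it is analytic on a neighbourhood of $[0,1]$ by the implicit function theorem. Also $\psi(z(0))=1/\mu(\mathcal X)$, so no derivative of $\psi$ vanishes at $z(0)$.

For $s$ near $1$ we have $s\lambda\in\Lambda$, and normalization gives $\psi(z(s)+sU)=p_{s\lambda}$. Thus $A_f(z(s),s)=0$ near $s=1$, and hence on $[0,1]$.

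Put $m_j=\int fU^j\,d\mu$. If $j$ were the first index with $m_j\neq0$, Taylor's formula would give
$$
0=A_f(z(s),s)=s^j\Big(\frac{\psi^{(j)}(z(0))\,m_j}{j!}+O(s)\Big),\qquad s\downarrow0,
$$
which is impossible. So all $m_j$ vanish, and $\int f(\lambda^\top T)^j\,d\mu=0$ for every $j\ge0$. These polynomials in $\lambda$ vanish on an open set. Hence $f$ is orthogonal to every monomial in $T$, and (M) gives $f=0$ almost everywhere. ∎

**Remark 1.** Both boundedness assumptions are automatic when $\mathcal X$ is finite. The set $E_\varphi$ is empty, for instance, for the Bose–Einstein function $\psi(u)=e^u/(1-e^u)$ and for $\varphi(t)=e^t$.

**Remark 2.** Expansion at zero weight is a familiar device in the density theorem for ridge functions [10]. There the bias $z$ is a free variable. Here normalization fixes it, which is the reason for the set $E_\varphi$.

## 3 Unbounded Statistics and Moving Supports

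When $\mu(\mathcal X)=\infty$, there is no uniform density at which to expand. We begin with a form of the classical uniqueness property of the generalized Stieltjes transform. See [11] for related uniqueness theorems and their connection with completeness. Write $\tilde T=(1,T^\top)^\top$.

**Lemma 1.** *Let $b\in\mathbb R\setminus\{0,1,2,\dots\}$, let $O\subseteq\mathbb R^{k+1}$ be open and nonempty, and let $f=f(T)$. Suppose that for each $v\in O$ we have $v^\top\tilde T>0$ almost everywhere, and $f\,(v^\top\tilde T)^b$ is integrable with integral zero. Then $f=0$ almost everywhere.*

*Proof.* Fix $v\in O$ and put $Y=\tilde T/(v^\top\tilde T)$. For small $\delta>0$, the points $v\pm\delta e_i$ belong to $O$. Thus $1\pm\delta Y_i>0$, and $Y$ is bounded. For small $h\in\mathbb R^{k+1}$,
$$
0=\int f\,(v^\top\tilde T)^b(1+h^\top Y)^b\,d\mu
=\sum_{j\ge0}\binom bj\int f\,(v^\top\tilde T)^b(h^\top Y)^j\,d\mu .
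$$
None of the binomial coefficients is zero. Hence all moments of $Y$ under $f\,(v^\top\tilde T)^b\,d\mu$ vanish. Since $Y$ determines $T$, the result follows from (M). ∎

**Theorem 2.** *In a standard $\mathbb B^{(\alpha)}$-family, $T$ is complete whenever $1/\alpha$ is not a positive integer.*

*Proof.* We have $p_\lambda=(v(\lambda)^\top\tilde T)^{1/\alpha}$, where $v(\lambda)=(1+\alpha Z(\lambda),\alpha\lambda)$. Consider the continuous map $(c,\lambda)\mapsto c\,v(\lambda)$ on $(0,\infty)\times\Lambda$. It is injective, because $\int(c\,v(\lambda)^\top\tilde T)^{1/\alpha}d\mu=c^{1/\alpha}$ determines $c$, and then $\lambda$ is determined. By invariance of domain its image $O$ is open. By homogeneity, every null function satisfies the hypotheses of Lemma 1 on $O$. ∎

The next class of functions is not homogeneous. We use a maximum principle to pass from the hypersurface $z=Z(\lambda)$ to the region below it.

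**Theorem 3.** *Suppose that $D=\mathbb R$ and that*
$$
(1+u^2)\psi''(u)+(c_0+c_1u)\psi'(u)=\gamma\psi(u) \tag{5}
$$
*for some $c_0,c_1\in\mathbb R$ and $\gamma>0$. If each density in (1) is bounded, then $T$ is complete.*

*Proof.* **Step 1: the left tail of $\psi$.** Equation (5) has no real singular point and has a regular singular point at infinity. The indicial equation $x(x-1)+c_1x=\gamma$ has roots $-\beta<0<\rho$. By the Frobenius method [3, Ch. 4], the solutions near $-\infty$ are spanned by one that is asymptotic to $|u|^\rho$ and one of the form
$$
(-u)^{-\beta}g(1/u),\qquad g\text{ holomorphic near }0,\quad g(0)>0. \tag{6}
$$
Since $\psi>0$ and $\psi(-\infty)=0$, the function $\psi$ has the form (6). It is also analytic on $\mathbb R$. Consequently, for each $A$ there are $\delta,L>0$ such that
$$
\psi(u)\ge L^{-1}(1+|u|)^{-\beta},\qquad|\psi(u+w)|\le L(1+|u|)^{-\beta} \tag{7}
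$$
for real $u\le A$ and complex $w$ with $|w|\le\delta(1+|u|)$.

**Step 2: continuation along a ray.** Let $f$ be null. Fix $\lambda\in\Lambda$ and put $Y=\lambda^\top T$. Since $p_\lambda$ is bounded, $y^*(\lambda)=\operatorname{ess\,sup}Y$ is finite. For $h$ integrable under $p_\lambda$, define
$$
U_h(z,s)=\int h\,\psi(z+sY)\,d\mu,\qquad(z,s)\in\mathbb H=\mathbb R\times(0,\infty).
$$
For $(z,s)$ in a compact subset of $\mathbb H$, the function $z+sY$ is uniformly bounded above, and $1+|z+sY|$ is uniformly comparable to $1+|Y|$. By (7), $U_h$ is finite and analytic on $\mathbb H$, and it can be differentiated under the integral sign.

For fixed $s$, the function $U_1(\cdot,s)$ increases from $0$ to $\infty$ with positive derivative. So $\{U_1=1\}$ is the graph of an analytic function $z(s)$, $s>0$. For $s$ near $1$, $U_f(z(s),s)$ is the mean of $f$ under $p_{s\lambda}$, which is zero. By analyticity, $U_f$ vanishes on the entire graph. This graph is the boundary in $\mathbb H$ of the region $\Omega=\{U_1\le1\}$.

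**Step 3: $U_f=0$ on $\Omega$.** Put
$$
\mathcal E=z\partial_z+s\partial_s,\qquad
\mathcal L=\partial_z^2+\mathcal E^2+c_0\partial_z+(c_1-1)\mathcal E .
$$
With $u=z+sY$, we have $\mathcal E[\psi(u)]=u\psi'(u)$ and $\mathcal E^2[\psi(u)]=u^2\psi''(u)+u\psi'(u)$. Thus (5) gives $\mathcal LU_h=\gamma U_h$. Moreover, $\mathcal LW\le0$ at any local maximum of a smooth function $W$.

Since $\Omega$ is not compact, we use a barrier of Phragmén–Lindelöf type. The function $N=1+z^2+s^2+s^{-2}$ has compact sublevel sets in $\mathbb H$. Each of $|\partial_zN|$, $|\partial_z^2N|$, $|\mathcal EN|$ and $|\mathcal E^2N|$ is at most $4N$, so $\mathcal L\log N$ is bounded. For a large constant $c$, the function $B=c+\log N$ is therefore positive and satisfies $\mathcal LB<\gamma B$.

Let $M,\varepsilon>0$, and put $h=\min(f,M)$ and $W=U_h-\varepsilon B$. On $\Omega$ we have $U_h\le MU_1\le M$. On its boundary we have $U_h\le U_f=0$. If $W$ were positive somewhere in $\Omega$, it would therefore attain a positive maximum at an interior point. At that point,
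$$
0\ge\mathcal LW=\gamma U_h-\varepsilon\mathcal LB>\gamma W>0,
$$
a contradiction. Letting $\varepsilon\downarrow0$ and then $M\to\infty$ gives $U_f\le0$ on $\Omega$. The same argument applies to $-f$.

**Step 4: reduction to a power.** Let $a>y^*(\lambda)$. By (7), $s^\beta\psi(-s(a-Y))\le L(a-Y)^{-\beta}$, and the right side is at most a constant multiple of $p_\lambda$. By (6) and dominated convergence,
$$
s^\beta U_h(-sa,s)\longrightarrow g(0)\int h\,(a-Y)^{-\beta}d\mu\qquad(s\to\infty).
$$
Taking $h=1$ shows that $(-sa,s)\in\Omega$ for large $s$. Taking $h=f$ and using Step 3 then gives
$$
\int f\,(a-\lambda^\top T)^{-\beta}d\mu=0\qquad\text{for all }\lambda\in\Lambda,\ a>y^*(\lambda).
$$
The function $y^*$ is finite and convex on each ball in $\Lambda$, so it is continuous. These pairs $(a,\lambda)$ therefore form an open set, and Lemma 1 gives $f=0$ almost everywhere. ∎

**Remark 3.** The Kaniadakis exponential [8] is, after rescaling its argument, $\psi(u)=(u+\sqrt{1+u^2})^{1/\kappa}$ with $\kappa>0$. It satisfies (5) with $c_0=0$, $c_1=1$ and $\gamma=\kappa^{-2}$.

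In fact, every triple $(c_0,c_1,\gamma)$ arises from some $\varphi$. The solution (6) is positive and increasing near $-\infty$. It has no first critical point, since (5) would force $\psi''>0$ there. Being increasing and positive, it grows like $u^\rho$ at $+\infty$. Thus the two tail exponents can be prescribed freely.

We now allow the support to move, as in [12] and [4, Example 2]. Suppose $\varphi'(0+)$ is finite. After adding a linear function to $\varphi$, we may assume $\varphi'(0+)=0$. Set $\psi(u)=0$ for $u\le0$. With this convention we call (1) a *truncated* standard family.

**Theorem 4.** *Consider a truncated standard family of bounded densities such that $s\lambda\in\Lambda$ whenever $\lambda\in\Lambda$ and $s\ge1$. Then $T$ is complete in each of the following cases:*

*(i) $\varphi''$ is nondecreasing;*

*(ii) $\varphi'(t)=t^\alpha/\alpha$ for some $\alpha>0$;*

*(iii) $\mu$ is counting measure.*

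*Proof.* **Step 1: sweeping out the support.** Let $f$ be null and fix $\lambda\in\Lambda$. Put $Y=-\lambda^\top T$ and $y_0=\operatorname{ess\,inf}Y$, which is finite because $p_\lambda$ is bounded. For $y<Z(\lambda)$, the density $p_\lambda$ is bounded away from zero on $\{Y\le y\}$. Hence this set has finite measure and $f$ is $\mu$-integrable on it. Define the right-continuous function
$$
F(y)=\int_{\{Y\le y\}}f\,d\mu,\qquad y<Z(\lambda).
$$

For $s\ge1$, we have $p_{s\lambda}=\psi(s(a(s)-Y))$, where $a(s)=Z(s\lambda)/s$ is continuous and exceeds $y_0$. For small $\varepsilon>0$, normalization forces
$$
s\,(a(s)-y_0-\varepsilon)\le\varphi'\big(1/\mu\{Y\le y_0+\varepsilon\}\big).
$$
Thus $a(s)\to y_0$ as $s\to\infty$. It follows that for each $a\in(y_0,Z(\lambda))$ there is an $s$ with
$$
\int f\,\psi(s(a-Y))\,d\mu=0. \tag{8}
$$

**Step 2: $F=0$.** In case (i), Fubini's theorem turns (8) into $\int_{y_0}^aF(y)\,\omega(y)\,dy=0$, where $\omega(y)=\psi'(s(a-y))$. On $(y_0,a)$, the weight $\omega$ is integrable, nondecreasing and bounded away from zero. Each set $\{\omega>\tau\}$ is therefore an interval with endpoints $b_\tau\le a$ and $a$, and $b_\tau=y_0$ for small $\tau$. With $H(y)=\int_{y_0}^yF$, we obtain
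$$
\int_0^\infty\big(H(a)-H(b_\tau)\big)\,d\tau=0 .
$$
Suppose $H(a')>0$ for some $a'<Z(\lambda)$, and choose $a$ to maximize $H$ on $[y_0,a']$. The integrand is then nonnegative, and it equals $H(a)>0$ for small $\tau$. This is a contradiction. Applying the same argument to $-f$ gives $H=0$, and so $F=0$.

In case (ii), (8) says that $\int f\,(a-Y)_+^{1/\alpha}d\mu=0$ for all $a<Z(\lambda)$. Choose an integer $N>1/\alpha$ and convolve in $a$ with $a_+^{N-1/\alpha-1}$. This gives $\int f\,(a-Y)_+^N\,d\mu=0$ on the same range. Differentiating $N$ times gives $F=0$.

In case (iii), $Y$ takes finitely many values below any $a<Z(\lambda)$. If $F$ is not identically zero, it has a first jump, at a point $y$. For $a$ slightly above $y$, (8) reads $F(y)\,\psi(s(a-y))=0$, a contradiction.

**Step 3: from $F$ to $f$.** We use the moment argument known from support theorems for the Radon transform [16]. Fix $\lambda_0\in\Lambda$ and $c>-Z(\lambda_0)$. Let $\chi$ be a smooth function that vanishes on $(-\infty,c]$. By Step 2,
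$$
\int f\,\chi(\lambda^\top T)\,d\mu=0\qquad\text{for }\lambda\text{ near }\lambda_0. \tag{9}
$$
For small $\delta>0$, the functions $(\lambda_0\pm\delta e_i)^\top T$ are bounded above. Hence $\lambda_0^\top T\le L-\delta\|T\|_\infty$ for some $L$. For $\lambda$ near $\lambda_0$, the sets $\{\lambda^\top T\ge c\}$ therefore lie in one set on which $T$ is bounded and $p_{\lambda_0}$ is bounded away from zero.

We may thus differentiate (9) any number of times. For every multi-index $j$, this gives
$$
\int f\,T^j\chi^{(|j|)}(\lambda_0^\top T)\,d\mu=0 .
$$
Replacing $\chi$ by its $|j|$-fold primitive from $c$ gives $\int f\,T^j\chi(\lambda_0^\top T)\,d\mu=0$. By (M), $f\,\chi(\lambda_0^\top T)=0$ almost everywhere. Since $c$ and $\chi$ are arbitrary, $f=0$ almost everywhere on $\{p_{\lambda_0}>0\}$. ∎

## 4 The Sandwich Bound and Its Attainment

We impose the following condition, which involves only the model and $T$. It is contained in the hypotheses of [4, Th. 7].

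**(R)** The statistic $T$ has finite second moments, the integrals $\int p_\theta\,d\mu$ and $\int Tp_\theta\,d\mu$ can be differentiated under the integral sign, and $G$ is positive definite.

For any $\mathbb B^{(\varphi)}$-family, truncated or not, we have $\partial_\theta\varphi'(p_\theta)=\partial_\theta Z+R^\top T$ on $\{p_\theta>0\}$. Under (R), it follows that $G=R^\top J$ and $K=R^\top V_\theta[T]R$. Since $G$ is symmetric, we recover the identity of [4, Th. 7]:
$$
\Sigma_\varphi(\theta)=V_\theta[T]. \tag{10}
$$

We can now state the main result.

**Theorem 5 (sandwich bound).** *Consider a family that satisfies (R) and the hypotheses of one of Theorems 1–4. Let $\hat r$ be any unbiased estimator of $r(\theta)=\mathbb E_\theta[T]$. At every $\theta$ where $\hat r$ has finite covariance,*
$$
V_\theta[\hat r]=\Sigma_\varphi(\theta)+\mathbb E_\theta\big[(\hat r-T)(\hat r-T)^\top\big]. \tag{11}
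$$
*Thus (4) holds, with equality at $\theta$ if and only if $\hat r=T$ almost surely under $p_\theta$.*

*More generally, let $q$ be any probability density that is a function of $T$ and vanishes where $p_\theta$ does. If $\hat r$ is square-integrable under $q$, then*
$$
V_q[\hat r]=V_q[T]+\mathbb E_q\big[(\hat r-T)(\hat r-T)^\top\big]. \tag{12}
$$

*Proof.* We apply the argument of Lehmann and Scheffé [9]. By sufficiency, $\mathbb E_\theta[\hat r\mid T]$ has a version $h(T)$ that does not depend on $\theta$. Each coordinate of $h(T)-T$ is null. By completeness, $\mathbb E_\theta[\hat r\mid T]=T$.

The ratio $q/p_\theta$ is a function of $T$, so also $\mathbb E_q[\hat r\mid T]=T$. Under $q$, the difference $\hat r-T$ therefore has mean zero and is uncorrelated with $T$. This proves (12). Taking $q=p_\theta$ and using (10) gives (11). ∎

**Remark 4.** If $q$ is the escort density, then $V_q[T]$ is the right side of (3), by [4]. So, for these families, (12) contains the $\varphi$-CRLB and gives its exact remainder, with no assumption on differentiating $\int\hat r\,p_\theta\,d\mu$ under the integral sign. It also shows that $T$ is optimal under every other escort that is a function of $p_\theta$, including that of [5, Th. 3.1].

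The sandwich bound can exceed the usual CRLB by an arbitrarily large factor.

**Example 1.** Take the Student family (2) with $\nu>4$, and consider $r_2=m^2+\nu\sigma^2/(\nu-2)$. At $m=0$, the ratio $T_2/\sigma^2$ has the $F_{n,\nu}$ distribution. Theorems 2 and 5 show that every unbiased estimator of $r_2$ has variance at least
$$
\frac{2\nu^2(n+\nu-2)}{n(\nu-2)^2(\nu-4)}\,\sigma^4
$$
at that point. The score for $\sigma^2$ is $((\nu+n)Q-n)/(2\sigma^2)$, where $Q\sim\mathrm{Beta}(n/2,\nu/2)$. It has variance $n\nu/(2\sigma^4(n+\nu+2))$, and by symmetry it is uncorrelated with the score for $m$. The ratio of the sandwich bound to the usual CRLB is therefore
$$
1+\frac{4(n+2)}{(\nu-4)(n+\nu+2)},
$$
which tends to infinity as $\nu\downarrow4$.

We turn to the limits of Theorem 5. The basic tool is Rao's covariance criterion [13]. Suppose $f$ is null, has finite variance, and satisfies $\mathbb E_\theta[T_if]\ne0$. Then, by (10), the unbiased estimator $T+\varepsilon fe_i$ violates (4) for small $\varepsilon$ of the appropriate sign.

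**Proposition 1.** *Let $\psi$ be a polynomial of degree $d$, and consider a standard family with common support that satisfies (R). Then (4) holds if and only if $T$ is complete and takes, almost surely, finitely many values. In that case there are at most $\binom{d+k}{k}$ values.*

*Proof.* See Appendix A. ∎

This settles the power-law case.

**Corollary 1.** *For a standard $\mathbb B^{(\alpha)}$-family with common support that satisfies (R), the bound (4) holds if and only if one of the following is true:*

*(i) $1/\alpha$ is not a positive integer;*

*(ii) $1/\alpha=d$ is a positive integer, the essential range of $T$ is finite, and every function on that range agrees with a polynomial of degree at most $d$.*

*Proof.* Case (i) follows from Theorems 2 and 5. Suppose $1/\alpha=d$. As in the proof of Theorem 2, the span of the densities contains $(v^\top\tilde T)^d$ for all $v$ in an open set. It therefore consists of all polynomials in $T$ of degree at most $d$. On a finite range, completeness means that this span contains every function. Now apply Proposition 1. ∎

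The next three families all satisfy (R). The first shows that the exceptional masses in Theorem 1 cannot be omitted.

**Example 2.** Let $\varphi'(t)=\operatorname{arsinh}(t-1)$, so that $\psi(u)=1+\sinh u$. On $\mathcal X=(-\frac12,\frac12)$ with Lebesgue measure, take $p_\lambda(x)=1+\sinh(\lambda x)$ for $|\lambda|<1$. Here $\mu(\mathcal X)=1\in E_\varphi$. The function $f=x^2-\frac1{12}$ is null. For $\lambda>0$,
$$
\mathbb E_\lambda[Xf]=\int_{-1/2}^{1/2}\Big(x^2-\frac1{12}\Big)\,x\sinh(\lambda x)\,dx>0,
$$
because this is the covariance, under the uniform law, of two strictly increasing functions of $|x|$. Hence (4) fails.

The second shows that Theorem 1 does not extend to unbounded statistics, even when all derivatives of $\psi$ are positive. It also shows that hypothesis (5) cannot be dropped from Theorem 3.

**Example 3.** Let $\psi(u)=e^u+e^{2u}$ and $T(x)=x$ on $\mathcal X=(0,\infty)$ with Lebesgue measure. The standard family is
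$$
p_s(x)=w(s)e^{-sx}+w(s)^2e^{-2sx},\qquad w(s)=\sqrt{1+2s}-1,\quad s>0 .
$$
Its densities are bounded and have moments of all orders. Nevertheless, $T$ is not complete, and (4) fails at every $s$ outside a discrete subset of $(0,\infty)$. See Appendix B.

The third shows that the assumption that $C$ is constant cannot be dropped.

**Example 4.** Take (2) with $\sigma=1$ known, $n\ge2$ and $\nu>2$. This is a $\mathbb B^{(\alpha)}$-family with $T=\bar X$ and non-constant $C$. By [4, Examples 3 and 4], $\bar X$ attains (3) and $\Sigma_\varphi=\nu/(n(\nu-2))$. Put $W=\sum(X_i-\bar X)^2$. The estimator
$$
\hat r=\frac{\nu+n-1}{\nu+W}\,\bar X
$$
is unbiased for $m$. Its variance at $m=0$ is
$$
\frac{\nu+n-1}{n(\nu+n-3)}<\frac{\nu}{n(\nu-2)} .
$$
See Appendix C.

## 5 Summary and Concluding Remarks

In [4], the sandwich matrix was identified as the covariance of the sufficient statistic. For the families of Theorems 1–4, we have shown that it is the least covariance of any unbiased estimator of $\mathbb E_\theta[T]$, and that only $T$ attains it. The same identity gives the $\varphi$-CRLB with its exact remainder.

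For standard power-law families with common support, Corollary 1 is a full classification. In the analytic, bounded setting of Theorem 1, with $T$ taking infinitely many values, there is a dichotomy. The bound always fails if $\psi$ is a polynomial, and otherwise it holds for all but countably many total masses.

We have not characterized the functions $\varphi$ for which the bound holds with every unbounded statistic. Theorem 3 and Example 3 show that analyticity and positivity of the derivatives of $\psi$ do not decide this question. As in [4], all hypotheses concern the joint density of the sample.

## Appendix

### A. Proof of Proposition 1

Completeness implies (4), as in the proof of Theorem 5. For the converse, we use the idea of Bahadur [1] that an optimal estimator acts by multiplication on the unbiased estimators of zero.

Assume (4). Let $\mathcal V$ be the span of the densities, with functions identified when they agree almost everywhere. Its elements are polynomials in $T$ of degree at most $d$, so $\dim\mathcal V\le\binom{d+k}k$.

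Fix $\lambda_0\in\Lambda$. Let $\mathcal F$ be the space of bounded functions of $T$ that vanish outside one of the sets
$$
\{\|T\|\le N,\ p_{\lambda_0}\ge1/N\},\qquad N\ge1 .
$$
These sets have finite measure and exhaust $\mathcal X$.

If $f\in\mathcal F$ is orthogonal to $\mathcal V$, then $f$ is null. The covariance criterion gives $\int fT_ip_\lambda\,d\mu=0$ for all $i$ and $\lambda$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Hence there is $v\in\mathcal V$ with $\int f\,(T_ip_\lambda-v)\,d\mu=0$ for every $f\in\mathcal F$. Thus $T_ip_\lambda=v$, and multiplication by $T_i$ preserves $\mathcal V$.

By the Cayley–Hamilton theorem, $Q_i(T_i)\,p_{\lambda_0}=0$ for some nonzero polynomial $Q_i$. So $T$ has finite essential range. The space $\mathcal V$ contains $Q(T)\,p_{\lambda_0}$ for every polynomial $Q$, and therefore contains every function on that range. Hence $T$ is complete, and the range has $\dim\mathcal V$ points. ∎

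### B. Details of Example 3

The densities are normalized because $w+w^2/2=s$. If $F$ is the Laplace transform of $f$, then $\mathbb E_s[f]=w(s)\,\{F(s)+w(s)F(2s)\}$. We construct a nonzero $F$ with
$$
F(s)+w(s)F(2s)=0. \tag{13}
$$

On $\operatorname{Re}s>0$, using principal branches, put $h(s)=(1+\sqrt{1+2s})/2=s/w(s)$ and
$$
P(s)=\prod_{j\ge1}h(2^{-j}s),\qquad
Q(s)=\exp\Big\{-\frac{(\log s)^2}{2\log2}+\Big(\frac12+\frac{i\pi}{\log2}\Big)\log s\Big\}.
$$
The product converges locally uniformly because $h(s)=1+O(s)$ near zero. We have $P(2s)=h(s)P(s)$ and $Q(2s)=-Q(s)/s$. Hence $F=PQ$ satisfies (13). It has no zero on $(0,\infty)$.

Write $\ell=\log|s|$. Since $|h(s)|\le\sqrt{1+2|s|}$,
$$
\log|P(s)|\le\frac12\sum_{j\ge0}\log(1+2^{-j}|s|)\le\frac{\ell^2}{4\log2}+O(1+|\ell|).
$$
Also $\log|Q(s)|=-\ell^2/(2\log2)+O(1+|\ell|)$, uniformly in the half-plane. Therefore $|F(s)|=O((1+|s|)^{-1})$ throughout the half-plane, and $F(s)\to0$ as $s\downarrow0$.

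The Paley–Wiener theorem [14, Th. 19.2] states that a holomorphic function on $\operatorname{Re}s>0$ with uniformly bounded $L^2$ norms on vertical lines is the Laplace transform of some $f\in L^2(0,\infty)$. It applies to $F$. The real and imaginary parts of $f$ are null by (13), and they are not both zero. They have finite variance because each $p_s$ is bounded.

Differentiating (13) gives $F'(s)=-w'(s)F(2s)-2w(s)F'(2s)$. Hence
$$
\mathbb E_s[Xf]=-w(s)F'(s)-w(s)^2F'(2s)=\frac12\,\frac{d}{ds}\big\{w(s)^2F(2s)\big\}.
$$
The function in braces is analytic, is nonzero, and tends to zero as $s\downarrow0$. It is therefore not constant, and its derivative has only isolated zeros in $(0,\infty)$. At every other $s$, either $\operatorname{Re}f$ or $\operatorname{Im}f$ is correlated with $X$, so (4) fails. ∎

### C. Details of Example 4

Make an orthogonal change of variables in $\mathrm X-m\mathbf 1_n$ whose first coordinate is $A=\sqrt n(\bar X-m)$. The remaining $n-1$ coordinates have squared norm $W$, and the joint density is proportional to $(\nu+W+A^2)^{-(\nu+n)/2}$. Given $W$, the variable $A$ thus has a scaled Student distribution with $\nu+n-1$ degrees of freedom. Hence
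$$
\mathbb E[A\mid W]=0,\qquad\mathbb E[A^2\mid W]=\frac{\nu+W}{\nu+n-3}.
$$

The remaining coordinates have an $(n-1)$-variate Student distribution with $\nu$ degrees of freedom. So $\nu/(\nu+W)\sim\mathrm{Beta}(\nu/2,(n-1)/2)$, and $\mathbb E[(\nu+W)^{-1}]=(\nu+n-1)^{-1}$. It follows that $\mathbb E_m[\hat r]=m$ for all $m$, and that
$$
V_0[\hat r]=\frac{(\nu+n-1)^2}{n(\nu+n-3)}\,\mathbb E\Big[\frac1{\nu+W}\Big]=\frac{\nu+n-1}{n(\nu+n-3)}.
$$
This is smaller than $\nu/(n(\nu-2))$ because $x/(x-2)$ is strictly decreasing for $x>2$. ∎
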